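\documentclass[oneside,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\wpar}{w_{\parallel}}
\newcommand{\wperp}{w_{\perp}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bt}{\mathbf{t}}

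\title{How Many Batches Does Sample-Optimal Learning\\ of Halfspaces with Nasty Noise Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study PAC learning of homogeneous halfspaces in $\R^d$ with nasty noise when the data come in several batches, each corrupted before the next is drawn. Shen~(2021) obtained near-optimal sample complexity using $O(\log\frac1\epsilon)$ batches, as a mild relaxation of the usual one-batch model. We determine how many batches are needed to preserve the sample complexity of a given family of marginals and targets. At noise rate $\Theta(\epsilon)$, two batches always suffice: any learner with $m$ samples can be turned into a two-batch learner with $O(m+1/\epsilon)$ samples, losing constant factors in error and noise rate. One batch suffices when the marginals are isotropic and log-concave, and neither condition can be dropped. We construct Gaussian problems that are learnable from $O(1/\epsilon)$ samples in two batches, in linear time, but need $\Omega(d)$ samples in one batch. For isotropic mixtures of three Gaussians the lower bound becomes $\Omega(d/\epsilon)$, the largest possible gap up to a logarithmic factor. Finally, for target error below the noise rate, no fixed number of batches suffices: $R+1$ batches are stronger than $R$ for every $R$. All our lower bounds are information-theoretic.
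\end{abstract}

\section{Introduction}

This paper concerns the learning of homogeneous halfspaces from data in which both instances and labels may be corrupted. The two standard models are the malicious noise of~\cite{Val85,KL93} and the stronger nasty noise of~\cite{BEK02}, where the adversary inspects the whole sample before it acts. Much of the algorithmic work~\cite{KLS09,ABL17,Shen21} makes the following assumption on the distribution $D$ of clean instances.

\begin{assumption}\label{as:x}
$D$ has mean zero and identity covariance, and its density is log-concave.
\end{assumption}

Under Assumption~\ref{as:x}, Shen~\cite{Shen21} showed that the algorithm of~\cite{ABL17} reaches error $\epsilon$ from $\tilde O(d/\epsilon)$ samples at a nasty noise rate $\Omega(\epsilon)$. Both quantities are nearly optimal. The result uses one further resource. The learner calls the adversary $O(\log\frac1\epsilon)$ times, whereas in~\cite{BEK02,DKS18} it makes a single call. We make this resource explicit.

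\begin{definition}[Nasty noise with several calls]\label{def:nasty}
A \emph{problem} is a known set $\calF$ of pairs $(D,w^*)$, where $D$ is a distribution on $\R^d$ and $w^*\in\R^d$. An unknown pair in $\calF$ is fixed. In each \emph{call}, the learner names an integer $N$. The adversary draws $N$ independent clean samples $(x,\sign(w^*\cdot x))$ with $x\sim D$, inspects them, replaces some by arbitrary samples, and returns the list. Conditionally on the past, the number of replacements is stochastically dominated by $\Bin(N,\eta)$. The adversary knows the pair, the algorithm and all earlier calls.

An \emph{$(R,m,\eta,\epsilon)$-learner} for $\calF$ makes at most $R$ calls, of total size at most $m$. For every pair and every adversary, with probability at least $3/4$ it outputs a nonzero $\tilde w$ with
$\err(\tilde w):=\Pr_{x\sim D}(\sign(\tilde w\cdot x)\ne\sign(w^*\cdot x))\le\epsilon$.
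\end{definition}

The binomial budget follows~\cite{BEK02} and keeps small calls meaningful: with $N=1$ the model contains malicious noise. When every call has $\eta N\gg\log(2R)$, as in~\cite{Shen21}, it agrees with a fixed budget of $\eta N$ up to a factor of two in $\eta$ and a small failure probability.

If $\calF$ consists of all pairs, or all pairs satisfying Assumption~\ref{as:x}, the number of calls hardly affects the sample complexity. Indeed, $\Omega(d/\epsilon)$ samples are needed without noise, and for $\eta\le c\epsilon$ empirical risk minimization succeeds with one call of size $O(\frac d\epsilon\log\frac1\epsilon)$. This argument says nothing about structured problems, whose sample complexity can be far below $d$. We therefore ask: \emph{is the relaxation to several calls always mild, and how far can the number of calls be reduced without increasing the number of samples?}

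\subsection{Main results}

Our first result shows that the relaxation is far from mild once either half of Assumption~\ref{as:x} is removed.

\begin{theorem}[One call is not enough]\label{thm:one}
There are absolute constants $c,C>0$ such that the following hold for all $\epsilon\in(0,\frac15]$, $\eta\in(0,c\epsilon]$ and $d\ge C/\eta$.
\begin{enumerate}
\item\label{it:gauss} For even $d$, there is a problem in $\R^d$ whose marginals are centered Gaussians of full rank, which has a $(2,C/\eta,\eta,\epsilon)$-learner but no $(1,cd,\eta,\epsilon)$-learner.
\item\label{it:mix} For odd $d$, there is a problem in $\R^d$ whose marginals are isotropic mixtures of three centered, possibly singular, Gaussians, which has a $(2,C/\eta,\eta,\epsilon)$-learner but no $(1,cd/\epsilon,\eta,\epsilon)$-learner.
\item\label{it:improper} For even $d\ge m:=C(\eta\epsilon)^{-2}\log d$, there is a problem with marginals as in Part~\ref{it:gauss} which has a $(2,m,\eta,\epsilon)$-learner, but on which every algorithm making one call of size at most $cd$ at noise rate $\eta$ has worst-case expected error at least $0.49$, even if it may output an arbitrary classifier.
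\end{enumerate}
The two-call learners in Parts~\ref{it:gauss} and~\ref{it:mix} use $O(d/\eta)$ arithmetic operations.
\end{theorem}

For $\eta=\Theta(\epsilon)$, Part~\ref{it:mix} is a gap of $O(1/\epsilon)$ against $\Omega(d/\epsilon)$. Both ends are extremal. One call of size $O(\frac d\epsilon\log\frac1\epsilon)$ always suffices, and a learner that uses $o(1/\eta)$ samples is unlikely to see any corruption at all. The adversary in the lower bounds never even returns a wrong label.

Our second result shows that further calls give no comparable gain. We write $R=\infty$ when the number of calls is unrestricted.

\begin{theorem}[Two calls are enough]\label{thm:two}
Suppose that $\calF$ has an $(\infty,m,\eta,\epsilon)$-learner, where $\eta\in(0,\frac12]$.
\begin{enumerate}
\item\label{it:two} $\calF$ has a $\big(2,\ O(m+\frac1\eta),\ \frac{\eta}{700},\ 2\epsilon+\eta\big)$-learner.
\item\label{it:ilc} If every marginal in $\calF$ satisfies Assumption~\ref{as:x}, then $\calF$ has a $\big(1,\ O(m+\frac1\eta\log\frac1\eta),\ \frac{\eta}{2800},\ O(\epsilon+\eta)\big)$-learner.
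\end{enumerate}
\end{theorem}

The hidden constants are absolute. Thus in the regime $\eta=\Theta(\epsilon)$ of~\cite{Shen21}, the number of calls needed for sample-optimal learning is one under Assumption~\ref{as:x}, and exactly two in general.

We stress that Theorem~\ref{thm:two} concerns samples and not time: already Part~\ref{it:two} runs the given learner $e^{O(\eta m)}$ times. In particular, we do not address the question in~\cite{Shen21} of an \emph{efficient} sample-optimal one-call learner for the family of all isotropic log-concave marginals. Theorem~\ref{thm:one} shows that no general transformation of multi-call learners can supply one.

\subsection{Extension to errors below the noise rate}

Theorem~\ref{thm:two} adds $O(\eta)$ to the error. This term cannot be removed, even with any fixed number of calls in place of two.

\begin{theorem}[Every call helps]\label{thm:hier}
For every integer $R\ge1$ and $\eta\in(0,\frac1{100}]$ there is $c_{R,\eta}>0$ such that the following holds for all large $d$. Some problem in $\R^d$ has an $\big(R+1,\ O(R/\eta+R\log R),\ \frac1{100},\ 0\big)$-learner but no $\big(R,\ c_{R,\eta}\frac{\log d}{\log\log d},\ \eta,\ \frac\eta5\big)$-learner.
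\end{theorem}

So $R+1$ calls give zero error from a dimension-free number of samples, while $R$ calls leave error $\Omega(\eta)$. The marginals here are combinatorial, and the proof uses the requirement that the output be a halfspace.

\subsection{Related works}

The closest work compares one-call adversaries with \emph{oblivious} ones, which only alter the distribution~\cite{BLMT22}. Blanc and Valiant~\cite{BV24} showed that subsampling turns an $m$-sample algorithm for the oblivious model over a domain $X$ into a one-call algorithm with $O(m^4\log^2|X|)$ samples. For adversaries that only delete, the domain size disappears from their bound, and they show that $\tilde\Omega(m^2)$ samples can be necessary. Their reduction is efficient, and it is the best general way we know of to reduce the number of calls. Theorem~\ref{thm:two} starts from a stronger hypothesis, robustness over several calls, and obtains a bound that is linear in $m$ and free of the domain.

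As for separations, \cite{CHLLN23} proved a polynomial gap between oblivious and adaptive contamination for Gaussian mean testing. The lower bound of~\cite{BV24} in terms of $\log|X|$ is specific to subsampling. Lechner, Bie and Kamath~\cite{LBK25} proved an infinite gap for additive contamination in distribution learning. Their class is already unlearnable under oblivious deletions, so it does not separate the models of Definition~\ref{def:nasty}. Blanc, Huang, Malkin and Servedio~\cite{BHMS25} separated malicious from nasty noise computationally, and showed that validation on a holdout set can fail within one call. Theorem~\ref{thm:one} shows that no other method can replace such validation. We are not aware of earlier results that compare two calls with more.

Several ideas are borrowed. Rerunning a learner until a run is free of noise, and then validating, goes back to~\cite{KL93}. Intersecting two large subsets is the resilience argument of~\cite{SCV18}. Our use of relative entropy is in the spirit of Marton's coupling~\cite{Mar86}. The masking in Section~\ref{sec:one} resembles inner-product encryption~\cite{ABDP15}, and the benefit of a second round is familiar from robust secret sharing~\cite{CFOR12}. Lemma~\ref{lem:kernel} adapts a Fourier construction used in~\cite{CJ10,KG24}.

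\medskip
\noindent{\bfseries Notations.} The letters $c,C$ denote positive absolute constants that may change between appearances. We write $\norm\cdot$ for the Euclidean or operator norm, $\theta(a,b)$ for the angle between two vectors, and $P$ for the law of a clean sample. We set $\sign(0)=1$. The distance between two laws is always total variation distance.

\medskip
\noindent{\bfseries Roadmap.} Sections~\ref{sec:one}, \ref{sec:two} and~\ref{sec:hier} establish Theorems~\ref{thm:one}, \ref{thm:two} and~\ref{thm:hier}, and Section~\ref{sec:conc} concludes. The appendix contains the proofs of the supporting statements and the standard facts that we use.

\section{Learning with One Call}\label{sec:one}

\subsection{The hard distributions}

Fix an integer $p$ and $\sigma>0$, and put $\tau=\sigma/\sqrt p$. The problem $\calG_\sigma$ in $\R^{2p}$ has one pair for each unit vector $w\in\R^p$ and each antisymmetric matrix $M\in\R^{p\times p}$. An instance is
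\begin{equation}\label{eq:model}
x=(u,v),\qquad v=(M+ww^\top)u+\tau\xi,\qquad u,\xi\sim N(0,I_p)\text{ independent}.
\end{equation}
The target is $w^*=(w,0)$, so the label is the sign of $g:=w\cdot u$. The marginal is a centered Gaussian of full rank.

The matrix $M$ hides $w$, but it cancels when two instances are paired. For a clean sample $(x_i,y_i)$ let $\bar x_i=(v_i,u_i)$. By antisymmetry,
\begin{equation}\label{eq:pair}
y_i\,\bar x_i\cdot x=2|g_i|\,g+\tau y_i(\xi_i\cdot u+u_i\cdot\xi).
\end{equation}
Each clean sample is therefore a noisy classifier, and averaging removes the noise.

\begin{lemma}\label{lem:sum}
Draw $k$ clean samples from a pair in $\calG_\sigma$, where $C\le k\le p$. With probability $0.99$, for every $K\subseteq[k]$ with $|K|\ge k/2$, the vector $\hat w_K=\sum_{i\in K}y_i\bar x_i$ has error at most $90\sigma/\sqrt k$.
\end{lemma}

A second call can select a good set $K$, by the following standard lemma. It holds for any pair $(D,w^*)$.

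\begin{lemma}\label{lem:select}
Fix a list of $J$ vectors and $\gamma\in(0,1)$, and draw $N\ge C\ln(2J)/\gamma$ clean samples. With probability $0.99$, the following holds for every sublist and every way of replacing or discarding at most $\gamma N/10$ samples. If the sublist contains a vector of error at most $\epsilon$, then each of its vectors with the fewest mistakes has error at most $2\epsilon+\gamma$.
\end{lemma}

\subsection{The attack and its analysis}

Within one call, the adversary can alter a sample in a direction that no other sample of that call detects. Let the call have size $n\le p/100$. Let $U,\Xi\in\R^{p\times n}$ have columns $u_i,\xi_i$, and put
\[
\bg=U^\top w,\qquad B=U(U^\top U)^{-1},\qquad \wpar=B\bg,\qquad \wperp=w-\wpar .
\]
Thus $\wpar$ is the projection of $w$ onto the span of the $u_i$. The attack is specified by a family of laws $(\nu_g)_{g\in\R}$ on $\R$. The adversary draws $t_i\sim\nu_{g_i}$ independently and returns
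\[
v_i'=v_i+(t_i-2g_i)\,\wperp ,
\]
leaving $u_i$ and $y_i$ unchanged. The pairs $(g_i,t_i)$ are i.i.d., so this adversary is valid provided that $\Pr(t_i\ne2g_i)\le\eta$.

The whole attack can be absorbed into $M$. Define
\[
z=B\bt,\qquad f=w+\wpar-z,\qquad \Delta=\wperp(z-\wpar)^\top-(z-\wpar)\wperp^\top,\qquad M'=M+\Delta .
\]
The matrix $\Delta$ is antisymmetric. Since $B^\top U=I$ and $\wperp^\top U=0$, we have $\Delta U=\wperp(\bt-\bg)^\top$. Writing $V'$ for the matrix with columns $v_i'$ and expanding,
\begin{align}
V'&=M'U+\wpar\bg^\top+\tau\Xi,\label{eq:train}\\
M+ww^\top&=(M'+\wpar\wpar^\top)+z\wperp^\top+\wperp f^\top.\label{eq:test}
\end{align}

We draw $w$ uniformly from the sphere. Independently, we let the entries of $M$ above the diagonal be i.i.d.\ $N(0,L^2)$, where $L$ is large in terms of all the other parameters.

\begin{lemma}\label{lem:mask}
Let $X$ be a random variable independent of $M$ whose law does not depend on $L$, and let $\Delta(X)$ be antisymmetric. The distance between the laws of $(X,M+\Delta(X))$ and $(X,M)$ tends to $0$ as $L\to\infty$.
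\end{lemma}

Hence $M'$ may be treated as independent of everything else. By~\eqref{eq:train}, the returned data then carry no information about the direction of $\wperp$. By~\eqref{eq:test}, the learner can access this direction essentially only through $z=B\bt$. The adversary now makes $\bt$ have mean zero:
\begin{equation}\label{eq:kernel}
t=2g\ \text{ with probability }\frac1{1+\eta g^2},\qquad t=-\frac{2}{\eta g}\ \text{ otherwise}.
\end{equation}
For $g\ne0$ this gives $\E[t\mid g]=0$ and $\E[t^2\mid g]=4/\eta$. Moreover $\Pr(t\ne2g)\le\eta\E g^2=\eta$.

\begin{proposition}\label{prop:proper}
Let $p\ge C$, $\epsilon\le\frac14$, $\eta\le\frac12$ and $\sigma\ge4000\,\epsilon/\sqrt\eta$. Under the above prior and the attack~\eqref{eq:kernel}, an algorithm making one call of size at most $p/100$ outputs a vector of error at most $\epsilon$ with probability at most $1/5$.
\end{proposition}

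An arbitrary classifier may combine the scores~\eqref{eq:pair} nonlinearly, for instance by a majority vote. To defeat it, we need $t$ to look symmetric after Gaussian smoothing.

\begin{lemma}\label{lem:kernel}
For every $\eta\in(0,\frac12]$ there are laws $\nu_g$ such that, for $t\sim\nu_g$ and an independent $Z\sim N(0,1)$:
\begin{enumerate}
\item $\Pr(t\ne2g)\le\eta|g|$ and $\E t^2\le C(g^2+\eta^{-2})$;
\item for every $s>0$, the laws of $t+sZ$ and $-t+sZ$ are at distance at most $Ce^{-c\eta^2s^2}$.
\end{enumerate}
\end{lemma}

\begin{proposition}\label{prop:improper}
Let $p\ge C$ and $\sigma^2\ge C\eta^{-2}\log p$. Under the above prior and the attack given by Lemma~\ref{lem:kernel}, any classifier computed from one call of size at most $cp$ has expected error at least $0.49$.
\end{proposition}

We can now prove the first theorem.

\begin{proof}[Proof of Theorem~\ref{thm:one}]
We begin with a two-call learner for $\calG_\sigma$. Let $k=\lceil C(\sigma^2/\epsilon^2+1/\eta)\rceil$ and suppose that $k\le p$. The first call has size $k$. With probability $0.99$, at most $2\eta k\le k/10$ samples are replaced. Form $J=\lceil10\cdot4^{2\eta k}\rceil$ random sets $K$, each keeping every returned sample independently with probability $3/4$. One such set avoids all replaced samples and has size at least $k/2$ with probability at least $\frac12 4^{-2\eta k}$. So by Lemma~\ref{lem:sum}, with probability $0.97$ one of the $J$ vectors $\hat w_K$ has error at most $\epsilon/4$. By Lemma~\ref{lem:select} with $\gamma=\epsilon/2$, a second call of size $O(\eta k/\epsilon)=O(k)$ then selects a vector of error at most $\epsilon$ with probability $0.98$. The number of operations is $O(Jkp)$.

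For Part~\ref{it:gauss}, take $\sigma=4000\epsilon/\sqrt\eta$. Then $k=O(1/\eta)$ and $J=O(1)$, and Proposition~\ref{prop:proper} gives the lower bound. For Part~\ref{it:improper}, take $\sigma^2=C\eta^{-2}\log p$ and use Proposition~\ref{prop:improper}.

For Part~\ref{it:mix}, let $d=2p+1$, $\eta'=\eta/(4\epsilon)$ and $\sigma=1000/\sqrt{\eta'}$. Restrict $M$ to a bounded set of prior probability at least $0.99$. The target is $(w,0,1)$, and the marginal has three components:
\begin{itemize}
\item with weight $4\epsilon$, a \emph{hard} instance $(\lambda x,0)$, with $x$ as in~\eqref{eq:model};
\item with weight $1-4\epsilon-\zeta$, the instance $(0,\lambda Z)$, with $Z\sim N(0,1)$;
\item with weight $\zeta$, the centered Gaussian that makes the overall covariance $I_d$.
\end{itemize}
The last component exists for all our pairs once $\lambda>0$ is small enough. We take $\zeta=c\eta/d$, so that it appears in the calls below with probability at most $0.01$.

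Consider one call of size at most $p/(4000\epsilon)$. With probability $0.9$ it contains at most $p/100$ hard samples. The adversary then attacks these at rate $\eta'$, which is an overall rate of at most $\eta$. The second component does not depend on $(M,w)$, and error $\epsilon$ overall requires error $1/4$ on the hard component. By Proposition~\ref{prop:proper}, the success probability is at most $(0.2+0.1+0.01)/0.99<3/4$.

With two calls, let $k=\lceil C\sigma^2\rceil=O(\epsilon/\eta)$ and first request $N=\lceil k/\epsilon\rceil=O(1/\eta)$ samples. With probability $0.98$, between $3k$ and $5k$ of the clean samples are hard, and at most $2\eta N$ samples are replaced. Here $2\eta N=O(1)$ and $2\eta N\le k/10$. Subsample the returned points whose first $2p$ coordinates are not all zero, as above. This gives $O(1)$ vectors $(\hat w_K,1)$, one of which, with probability $0.98$, has error at most $4\epsilon\cdot90\sigma/\sqrt{3k}+\zeta\le\epsilon/4$. A second call of size $O(1/\epsilon)$ completes the proof.
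\end{proof}

\section{Learning with Two Calls}\label{sec:two}

Let $A$ be an $(\infty,m,\eta,\epsilon)$-learner for $\calF$, and fix a pair in $\calF$. For a list $Y$ of $m$ samples, let $A(Y)$ be the output of $A$ when its calls are answered with consecutive blocks of $Y$. Let $s(Y)$ be the probability, over the coins of $A$, that $\err(A(Y))\le\epsilon$. Throughout this section,
\[
\kappa=\eta/350,\qquad \pi_0=\tfrac14e^{-14\eta m}.
\]

\subsection{Algorithm}

Algorithm~\ref{alg:two} runs $A$ on random tuples from the first call, and validates the results on the second. Some tuples avoid all replaced samples. The difficulty is that even these are not i.i.d.\ from $P$. The adversary chose which samples survive after seeing all of them, and $A$ was never required to withstand such an adversary.

\begin{algorithm}[ht]
\caption{Reduction to Two Calls}\label{alg:two}
\begin{algorithmic}[1]
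\REQUIRE An $(\infty,m,\eta,\epsilon)$-learner $A$.
\STATE Set $n\gets4\lceil C(m+1/\eta)\rceil$ and $J\gets\lceil5/\pi_0\rceil$.
\STATE Make a call of size $n$, obtaining a list $S'$.
\STATE For $j\le J$, draw a uniform ordered $m$-tuple $I_j$ of distinct indices and set $w_j\gets A(S'_{I_j})$.
\STATE Make a second call of size $n$.
\STATE {\bfseries return} a vector $w_j$ with the fewest mistakes on the second call.
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}

We use only the following property of $A$.

\begin{lemma}\label{lem:drift}
Let $Y=(Y_1,\dots,Y_m)$ be a random list in which the law of each $Y_j$ given $Y_{<j}$ is almost surely within distance $\eta$ of $P$. Then $\E s(Y)\ge3/4$.
\end{lemma}

Call $K\subseteq[n]$ \emph{large} if $|K|\ge(1-\kappa)n$. For a list $S$ of $n$ samples, let $\val(S,K)$ be the average of $s(S_I)$ over all ordered $m$-tuples $I$ of distinct indices in $K$. The key step shows that deletions cannot make successful tuples too rare, even when $n$ is only a constant multiple of $m$.

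\begin{proposition}\label{prop:thin}
Let $n\ge\max\{640m,10/\kappa\}$ be a multiple of $4$, and let $S\sim P^n$. With probability at least $0.99$, every large $K$ satisfies $\val(S,K)\ge\frac14e^{-13\eta m}$.
\end{proposition}

To see the idea, list the surviving samples in random order. Given its predecessors, each has a law at relative entropy $O(\kappa)$ from $P$ on average. This only gives distance $O(\sqrt\kappa)$, which is too large for Lemma~\ref{lem:drift}. We therefore thin the list by rejection sampling. This restores $P$ exactly, except on the set where the conditional density has fallen below $1/2$, and that set has mass $O(\kappa)$. So $A$ succeeds on the thinned list. The learner cannot perform this thinning. However, the pattern of accepted positions is at relative entropy $O(\kappa m)$ from an i.i.d.\ pattern, so a blind guess succeeds with probability $e^{-O(\kappa m)}$.

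\begin{proof}[Proof of Theorem~\ref{thm:two}]
A uniform $m$-tuple lies in a given large set with probability at least $(1-2\kappa)^m\ge e^{-\eta m}$. So on the event of Proposition~\ref{prop:thin}, for every large $K$,
\begin{equation}\label{eq:trial}
\Pr\big(I_j\subseteq K\text{ and }\err(A(S_{I_j}))\le\epsilon\ \big|\ S\big)\ge\pi_0 .
\end{equation}

\emph{Part~\ref{it:two}.} At noise rate $\kappa/2$, the Chernoff bound shows that with probability $0.99$ at most $\kappa n$ samples are replaced in each call. Apply~\eqref{eq:trial} to the set of untouched positions of the first call. With probability $1-e^{-5}$, some $w_j$ has error at most $\epsilon$. The clean samples of the second call are independent of $w_1,\dots,w_J$, and $\ln(2J)=O(\eta m+1)$. Lemma~\ref{lem:select} with $\gamma=\eta$ gives error at most $2\epsilon+\eta$.

\emph{Part~\ref{it:ilc}.} Let $n=4\lceil C(m+\frac1\eta\log\frac1\eta)\rceil$ and make one call of size $2n$. Write $S$ for the clean list and $S'$ for the returned one. Draw $J=\lceil(n+5)/\pi_0\rceil$ tuples $I_j$ from the first half, and fix independent coins of $A$ for each.

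Call $K\subseteq[2n]$ \emph{admissible} if it omits at most $\kappa n$ indices. For admissible $K$ and any list $T$, consider the vectors $A(T_{I_j})$ with $I_j\subseteq K$. Let $h(T,K)$ be the first of these with the fewest mistakes on the entries of $T$ indexed by the second half of $K$, or a fixed unit vector if there are none. Then $h(T,K)$ depends only on the entries of $T$ indexed by $K$.

We claim that with probability $0.97$,
\begin{equation}\label{eq:allK}
\err(h(S,K))\le2\epsilon+\eta\qquad\text{for every admissible }K.
\end{equation}
By~\eqref{eq:trial} and $2^n(1-\pi_0)^J\le e^{-5}$, every large subset of the first half contains a successful tuple. The $J$ vectors $A(S_{I_j})$ are computed from the \emph{clean} list, so they are independent of its second half. Also $n\ge C\ln(2J)/\eta$. Hence Lemma~\ref{lem:select} gives~\eqref{eq:allK}.

Let $c_1,c_2$ be the constants in Lemma~\ref{lem:facts}, and put $\vartheta=c_2(2\epsilon+\eta)$. The learner searches for a set $K$ omitting at most $\kappa n/2$ indices and a vector $\tilde w\neq0$ such that
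\[
\theta\big(h(S',K'),\tilde w\big)\le\vartheta\qquad\text{for every admissible }K'\subseteq K,
\]
and outputs $\tilde w$. At noise rate $\kappa/8$, the set $K^*$ of untouched positions omits at most $\kappa n/2$ indices with probability $0.99$. Then $(K^*,w^*)$ is a solution by~\eqref{eq:allK}. For any solution $(K,\tilde w)$, the set $K'=K\cap K^*$ is admissible and $h(S',K')=h(S,K')$. This vector is within angle $\vartheta$ of both $\tilde w$ and $w^*$. Therefore $\err(\tilde w)\le2\vartheta/c_1=O(\epsilon+\eta)$.
\end{proof}

Part~\ref{it:two} uses nothing about halfspaces and holds for any class of binary classifiers. Part~\ref{it:ilc} uses only that the error is comparable to a metric known to the learner. In $\calG_\sigma$ that metric depends on the hidden matrix $M$.

\section{Learning Below the Noise Rate}\label{sec:hier}

When the errors that matter occur on a set of mass $\eta$, the adversary can erase that set and validation becomes useless. We construct a problem in which dirty samples cannot be recognized, but can only harm samples that were drawn no later than themselves.

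\subsection{The hard distributions}

Fix $R$, $\eta$ and an integer $n\geq1$. Put $s=\lceil C(1/\eta+\log(R+1))\rceil$ and $W=\lceil C(nsR)^2\rceil$. Let $\calB$ be the family of subsets of $[W]$ of size at most $n$. A \emph{token} is an element of $[W]\times\calB$. A pair of the problem is specified by permutations $\pi_1,\dots,\pi_W$ of $\calB$. We say that the token $(r,\pi_r(B))$ has \emph{name} $r$ and \emph{blocks} every token whose name is in $B$. It is \emph{blank} if $B=\emptyset$.

An \emph{array} is a sequence $T=(T_1,\dots,T_{R+1})$ of sets of at most $s$ tokens each. It is \emph{valid} if
\begin{enumerate}
\item[(a)] every $T_k$ contains at least $0.9s$ blank tokens, and
\item[(b)] for every $k\le R$, no token of $T_k$ blocks more than $0.1s$ tokens of $T_{k+1}$.
\end{enumerate}
Valid arrays exist, since all tokens can be taken blank.

There is one coordinate for each token and one for each array. Let $\Lambda$ exceed the number of arrays. With probability $1-\eta$, the instance is the basis vector $e_a$ of a uniformly random blank token $a$. With probability $\eta$, it is a \emph{check instance}
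\[
x=y\sum_{T\text{ valid}}e_T+\Lambda\sum_{T\text{ invalid}}\zeta_Te_T,
\]
where $y$ and the $\zeta_T$ are independent uniform signs. For an array $T$, let $w^T=e_T+\sum_ae_a$, where the sum is over all tokens. For valid $T$, this vector labels every token $+1$ and a check instance $y$. The target is any one of these vectors, so all of them have error zero.

\subsection{Analysis}

Learning this problem amounts to finding a valid array.

\begin{lemma}\label{lem:decode}
If $\err(\tilde w)<\eta/4$, then every array $T$ that maximizes $|\tilde w\cdot e_T|$ is valid.
\end{lemma}

With $R+1$ calls, each set of the array can be filled from its own call.

\begin{lemma}\label{lem:hier-up}
Make $R+1$ calls of size $s$ at noise rate $1/100$, and let $T_k$ be the set of tokens returned by call $k$. Then $T$ is valid with probability at least $3/4$.
\end{lemma}

With $R$ calls, some set of the array must be at least as recent as its successor.

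\begin{lemma}\label{lem:hier-low}
Let $\pi_1,\dots,\pi_W$ be independent and uniform. There is an adversary of rate $\eta$ against which any algorithm with $R$ calls of total size at most $n$ outputs a valid array with probability at most $3/10$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:hier}]
The learner of Lemma~\ref{lem:hier-up} uses $(R+1)s$ samples and outputs $w^T$. Lemmas~\ref{lem:decode} and~\ref{lem:hier-low} rule out an $(R,n,\eta,\eta/5)$-learner. There are at most $(W+1)^{n+1}$ tokens, so the logarithm of the number of coordinates is $O(sRn\log W)$. For fixed $R,\eta$ and large $d$, we may thus take $n=\lceil c_{R,\eta}\log d/\log\log d\rceil$ and pad with zero coordinates.
\end{proof}

\section{Conclusion}\label{sec:conc}

We have determined what the multi-call relaxation of nasty noise is worth in samples. At errors of the order of the noise rate, a second call can save a factor of $d$, later calls save only constants, and under isotropic log-concave marginals even the second call is unnecessary. Below the noise rate, every call can help. We do not know whether the exponential running time in Theorem~\ref{thm:two} is necessary, or whether the lower bound in Theorem~\ref{thm:hier} can be made polynomial in $d$.

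\appendix

\section{Omitted Proofs from Section~\ref{sec:one}}

\subsection{Proof of Lemma~\ref{lem:sum}}
By Lemma~\ref{lem:facts} and the Chernoff bound, two events hold with probability $0.99$. First, the matrices with columns $u_i$ and $\xi_i$ both have norm at most $3\sqrt p$. Second, at most $k/4$ of the $|g_i|$ are below $0.1$. Then $G:=\sum_{i\in K}|g_i|\ge k/40$. By~\eqref{eq:pair}, $\hat w_K\cdot x$ is the inner product of the standard Gaussian vector $(u,\xi)$ with
\[
(2Gw,0)+\tau\Big(\sum_{i\in K}y_i\xi_i,\ \sum_{i\in K}y_iu_i\Big).
\]
The second term has norm at most $\sqrt2\,\tau\cdot3\sqrt{pk}=3\sqrt2\,\sigma\sqrt k$. By Lemma~\ref{lem:facts}, the error is at most $3\sqrt2\,\sigma\sqrt k/(2G)\le90\sigma/\sqrt k$. \qed

\subsection{Proof of Lemma~\ref{lem:select}}
Let a vector have error $e$ and clean empirical error $\hat e$. Bernstein's inequality gives $|\hat e-e|\le(e+\gamma)/10$ except with probability $2e^{-\gamma N/300}$. Take a union bound over the list. Replacing or discarding samples changes each number of mistakes by at most $\gamma N/10$. So the error $e$ of a selected vector satisfies $0.9e-0.2\gamma\le1.1\epsilon+0.2\gamma$, which implies $e\le2\epsilon+\gamma$. \qed

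\subsection{Proof of Lemma~\ref{lem:mask}}
Condition on $X$ and apply Lemma~\ref{lem:facts}. The distance is at most $\E\min\{1,\norm{\Delta(X)}_F/L\}$, which tends to zero by dominated convergence. \qed

\subsection{Proof of Proposition~\ref{prop:proper}}
Fix the coins of the algorithm, and hence the size $n$ of its call. Success is an event determined by $(M',w,U,\bt,\Xi)$. By Lemma~\ref{lem:mask}, at a cost of $0.01$ in probability we may assume that $M'$ is independent of $(w,U,\bt,\Xi)$, with $M$ defined as $M'-\Delta$.

Let $\calV=(M',U,\bg,\Xi)$. By~\eqref{eq:train}, the returned samples are functions of $\calV$, and hence so is the output $(a,b)\in\R^p\times\R^p$. Given $\calV$, the variables $\wperp,t_1,\dots,t_n$ are independent, and $\wperp$ is uniform on a centered sphere of radius at most $1$ in the orthogonal complement of the columns of $U$.

Let $\calE$ be the event that the least singular value of $U$ is at least $\sqrt p/2$. By Lemma~\ref{lem:facts} it has probability at least $1-2e^{-cp}\geq0.99$. On $\calE$ we have $\norm B\le2/\sqrt p$, and therefore
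\begin{equation}\label{eq:moments}
\E[(b\cdot z)^2\mid\calV]\le\frac{16\norm b^2}{\eta p},\qquad
\E[\norm z^2\mid\calV]\le\frac{16n}{\eta p}\le\frac1\eta,\qquad
\E[(b\cdot\wperp)^2\mid\calV]\le\frac{\norm b^2}{p-n}.
\end{equation}

On a fresh instance, the score $a\cdot u+b\cdot v$ equals $\ell\cdot u+\tau b\cdot\xi$, where $\ell=a+(M+ww^\top)^\top b$. By~\eqref{eq:test}, $\ell=\ell_0+\ell_1$ with
\[
\ell_0=a+(M'+\wpar\wpar^\top)^\top b,\qquad \ell_1=(b\cdot z)\wperp+(b\cdot\wperp)f .
\]
The vector $\ell_0$ is a function of $\calV$. Since $\norm f\le2+\norm z$, the bounds~\eqref{eq:moments} give $\E[\norm{\ell_1}\mid\calV]\le10\norm b/\sqrt{\eta p}$ on $\calE$. By Markov's inequality, with conditional probability at least $0.9$,
\begin{equation}\label{eq:l1}
\norm{\ell_1}\le\frac{100\norm b}{\sqrt{\eta p}}=\frac{100\,\tau\norm b}{\sigma\sqrt\eta}\le\frac{\tau\norm b}{40\epsilon}.
\end{equation}

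Suppose that~\eqref{eq:l1} holds and that the error is at most $\epsilon\le1/4$. Then $(\ell,\tau b)$ is nonzero and makes an angle of at most $\pi\epsilon$ with $(w,0)$. Hence $\ell\cdot w\ge\norm\ell/\sqrt2>0$ and $\tau\norm b\le\tan(\pi\epsilon)\norm\ell\le4\epsilon\norm\ell$. By~\eqref{eq:l1} we get $\norm{\ell_1}\le\norm\ell/10$, and so
\begin{equation}\label{eq:corr}
\ell_0\ne0\quad\text{and}\quad\ell_0\cdot w\ge\norm{\ell_0}/2 .
\end{equation}
On the other hand, any unit vector $e$ that is a function of $\calV$ satisfies
\[
\E(e\cdot w)^2\le\E\norm{\wpar}^2+\frac1{p-n}=\frac np+\frac1{p-n}\le\frac1{80}.
\]
So~\eqref{eq:corr} has probability at most $0.05$. In total, the success probability is at most $0.01+0.01+0.1+0.05<1/5$. \qed

\subsection{Proof of Lemma~\ref{lem:kernel}}
Fix a real even Schwartz function $\varphi$ whose Fourier transform equals $1$ on $[-1,1]$. Put $\lambda=\eta/(2\norm{\varphi'}_1)$ and $\varphi_\lambda(x)=\lambda\varphi(\lambda x)$. Consider the odd function
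\[
\mu(x)=\varphi_\lambda(x-2g)-\varphi_\lambda(x+2g).
\]
Its negative part $\mu^-$ is the reflection of its positive part, and $\norm{\mu^-}_1=\frac12\norm\mu_1\le2|g|\lambda\norm{\varphi'}_1=\eta|g|$. Define
\[
\nu_g=\frac{\delta_{2g}+\mu^-(x)\,dx}{1+\norm{\mu^-}_1}.
\]
The first claim follows, because $\int x^2|\mu|\le2\int(|x|+2|g|)^2|\varphi_\lambda|\le C(g^2+\eta^{-2})$.

The difference between $\nu_g$ and its reflection is $(\delta_{2g}-\delta_{-2g})*(\delta_0-\varphi_\lambda)/(1+\norm{\mu^-}_1)$. Let $\phi_s$ be the density of $N(0,s^2)$. By Young's inequality and rescaling, the distance in the second claim is at most $\norm h_1$, where $h=(\delta_0-\varphi)*\phi_{r}$ and $r=\lambda s$. The transform $\hat h(\omega)=(1-\hat\varphi(\omega))e^{-r^2\omega^2/2}$ vanishes on $[-1,1]$. For $r\ge1$, the Cauchy--Schwarz inequality and Plancherel's theorem give
\[
\norm h_1\le C\big(\norm{\hat h}_2+\norm{\hat h'}_2\big)\le Ce^{-r^2/4}.
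\]
For $r<1$ the claim is trivial. \qed

\subsection{Proof of Proposition~\ref{prop:improper}}
The attack is valid because $\E|g_i|\le1$. Fix the coins of the algorithm. Let $(u_0,v_0)$ be a fresh test instance with noise vector $\xi_0$, and put $\gamma=\wperp\cdot u_0$ and $\beta=f\cdot u_0$. The test label differs from $\sign(\gamma)$ with probability at most $\E\norm{\wpar}\le\sqrt{n/p}$. It thus suffices to show that $\sign(\gamma)$ cannot be predicted from the returned samples and $(u_0,v_0)$.

Write the component of $u_0$ orthogonal to the columns of $U$ as $\rho e$, with $\norm e=1$ and $\rho>0$. Then $\wperp=(\gamma/\rho)e+w'$, where $w'$ is orthogonal to $u_0,u_1,\dots,u_n$. The antisymmetric matrix $\Delta'=(\beta/\rho)(w'e^\top-ew'^\top)$ satisfies $\Delta'U=0$ and $\Delta'u_0=\beta w'$. With $M''=M+\Delta+\Delta'$, equations~\eqref{eq:train} and~\eqref{eq:test} give
\[
V'=M''U+\wpar\bg^\top+\tau\Xi,\qquad
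v_0=(M''+\wpar\wpar^\top)u_0+\gamma z+\frac{\beta\gamma}{\rho}\,e+\tau\xi_0 .
\]
We modify the experiment twice.

First, by Lemma~\ref{lem:mask}, we treat $M''$ as independent of $(w,U,\bt,\Xi,u_0,\xi_0)$. This costs an arbitrarily small probability.

Second, we delete the term $(\beta\gamma/\rho)e$ from $v_0$. Let $\calE$ be as in the proof of Proposition~\ref{prop:proper}. We have $\E\gamma^2\le1$ and
\[
\E[\beta^2\mathbf 1_\calE]=\E[\norm f^2\mathbf 1_\calE]\le8+\frac8p\E\norm{\bt}^2\le\frac{C}{\eta^{2}} .
\]
Also $\rho\ge\sqrt p/2$ except with probability $2e^{-cp}$. Condition on everything except $\xi_0$ and apply Lemma~\ref{lem:facts}. The deletion changes the joint law of the data and $\gamma$ by at most
\[
\E\min\Big\{1,\frac{|\beta\gamma|}{\rho\tau}\Big\}\le\frac C{\sigma\eta}+4e^{-cp}.
\]

In the modified experiment, condition on $(M'',U,\bg,\Xi,u_0,|\gamma|)$. By the symmetry of $\wperp$, the sign of $\gamma$ is uniform and independent of $(\bt,\xi_0)$. The only remaining observation is $\gamma z+\tau\xi_0$. Its component orthogonal to the columns of $U$ is independent noise. The other component is determined by
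\[
U^\top(\gamma z+\tau\xi_0)=\gamma\bt+\tau U^\top\xi_0 .
\]
On $\calE$, the covariance of the last term dominates $(\sigma^2/4)I_n$. So this observation is obtained by adding independent noise to $\gamma\bt+\frac\sigma2Z$, where $Z\sim N(0,I_n)$. Apply Lemma~\ref{lem:kernel} to each coordinate with $s=\sigma/(2|\gamma|)$. When $|\gamma|\le4$, which has probability above $0.999$, the laws of the observation under the two signs are at distance at most $Cn\,e^{-c\eta^2\sigma^2}$.

With suitable constants in the statement, each of the losses above is at most $0.001$. The expected error is therefore at least $0.49$. \qed

\section{Omitted Proofs from Section~\ref{sec:two}}

\subsection{Proof of Lemma~\ref{lem:drift}}
The adversary processes the clean samples in order, across calls. Having produced $Y_{<j}$, it produces $Y_j$ from the $j$-th clean sample, using a maximal coupling of $P$ with the conditional law of $Y_j$. Each sample is replaced with conditional probability at most $\eta$, so the budget is respected in every call. The resulting list has the law of $Y$ and is independent of the coins of $A$. The guarantee of $A$ gives the claim. \qed

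\subsection{Proof of Proposition~\ref{prop:thin}}
Suppose that with probability more than $0.01$, some large $K$ has $\val(S,K)<\frac14e^{-13\eta m}$. We condition on this event throughout, and let $K$ be the first such set. Let $Z_1,\dots,Z_{n/2}$ be entries of $S$ at positions drawn from $K$ uniformly without replacement. This sequence is exchangeable.

\medskip\noindent{\bfseries Step 1: the conditional laws have small relative entropy.}
For $i<n/2$ we have $|K|-i\ge(1-2\kappa)(n-i)$. Hence any given tuple of positions is at most $(1-2\kappa)^{-n/2}$ times as likely as under sampling from all of $[n]$. It follows that the law of $Z$ has density at most $100(1-2\kappa)^{-n/2}$ with respect to $P^{n/2}$. Since $\kappa n\ge10$, its relative entropy from $P^{n/2}$ is at most $\ln100+2\kappa n\le\frac52\kappa n$.

Let $q_t$ be the density of $Z_t$ given $Z_{<t}$, with respect to $P$. Put
\[
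\psi(q)=q\ln q-q+1\ge0,\qquad H_t=\int\psi(q_t)\,dP .
\]
The chain rule gives $\sum_{t\le n/2}\E H_t\le\frac52\kappa n$. By exchangeability, $q_t$ is also the density of $Z_{n/2}$ given $Z_{<t}$, so $q_t=\E[q_{t+1}\mid Z_{<t}]$. As $\psi$ is convex, $(H_t)$ is a nonnegative submartingale. Let $T=160m\le n/4$. Since $\E H_t$ is nondecreasing,
\begin{equation}\label{eq:H}
\E H_t\le10\kappa\qquad\text{for all }t\le T .
\end{equation}

\medskip\noindent{\bfseries Step 2: a thinning on which $A$ succeeds.}
Let $G_t=\{z:q_t(z)\ge1/2\}$. Since $\psi>1/7$ on $[0,1/2]$, we have $P(G_t^c)\le7H_t$. Given $Z$, mark each $t\le T$ independently with probability
\[
a_t=\frac{\mathbf 1\{Z_t\in G_t\}}{4q_t(Z_t)}\le\frac12 .
\]
Given $Z_{<t}$ and the earlier marks, $Z_t$ still has density $q_t$. So $t$ is marked with conditional probability $P(G_t)/4$, and if it is marked, then $Z_t$ has conditional law $P(\cdot\mid G_t)$.

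Build a list $Y$ by scanning $t=1,\dots,T$ and appending the marked $Z_t$. Stop when $Y$ has $m$ entries, or just before the first $t$ with $H_t>\eta/7$. Note that $H_t$ is determined by $Z_{<t}$. If $Y$ is short, pad it with fresh samples from $P$. The law of $Y_j$ given $Y_{<j}$ is then a mixture of $P$ and laws $P(\cdot\mid G)$ with $P(G^c)\le\eta$. By Lemma~\ref{lem:drift}, $\E s(Y)\ge3/4$.

Padding can occur in two ways. The first is that $\max_{t\le T}H_t>\eta/7$. By Doob's inequality and~\eqref{eq:H}, this has probability at most $70\kappa/\eta=1/5$. The second is that $T$ steps, each marked with conditional probability at least $(1-\eta)/4\ge1/8$, yield fewer than $m$ marks. This has probability at most $\Pr(\Bin(160m,1/8)<m)\le1/20$.

Let $F$ be the event that there are at least $m$ marks and that $A$, run with fresh coins on the first $m$ marked samples, has error at most $\epsilon$. We have shown that $p_1:=\Pr(F)\ge3/4-1/5-1/20=1/2$.

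\medskip\noindent{\bfseries Step 3: comparison with a blind thinning.}
Keep the law of $Z$, but now mark each $t\le T$ independently with probability $1/4$. Let $p_0$ be the probability of $F$ in this experiment. The marks are independent of the positions drawn, so the first $m$ marked positions, when they exist, form a uniform ordered tuple from $K$. Hence
\begin{equation}\label{eq:p0}
p_0\le\E\val(S,K)<\tfrac14e^{-13\eta m}.
\end{equation}

Write $\mathrm{kl}$ for the relative entropy between Bernoulli laws. The relative entropy of the first experiment from the second is $\sum_{t\le T}\E\,\mathrm{kl}(a_t\,\|\,\frac14)$. Bounding $\mathrm{kl}$ by the $\chi^2$-divergence gives $\mathrm{kl}(a\,\|\,\frac14)\le(4a-1)^2/3$. Therefore
\[
\E\big[\mathrm{kl}(a_t\,\|\,\tfrac14)\mid Z_{<t}\big]\le\frac13\int_{G_t}\frac{(q_t-1)^2}{q_t}\,dP+\frac13\int_{G_t^c}q_t\,dP\le\frac43H_t .
\]
In the last step we used $\psi(q)\ge\frac{(q-1)^2}{2\max\{q,1\}}\ge\frac{(q-1)^2}{4q}$ for $q\ge\frac12$, and $q\le4\psi(q)$ for $q<\frac12$. By~\eqref{eq:H}, the total is at most $\frac43\cdot160m\cdot10\kappa\le6.1\,\eta m$. The data processing inequality now yields
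\[
\tfrac12\ln\frac1{p_0}-\ln2\le\mathrm{kl}(p_1\,\|\,p_0)\le6.1\,\eta m .
\]
Thus $p_0\ge\frac14e^{-13\eta m}$, contradicting~\eqref{eq:p0}. \qed

\section{Omitted Proofs from Section~\ref{sec:hier}}

\subsection{Proof of Lemma~\ref{lem:decode}}
Let $\mu=\max_T|\tilde w\cdot e_T|$. If $\mu=0$, the prediction on check instances is constant and the error is at least $\eta/2$. Suppose that $\mu>0$ is attained at an invalid array $T$. Whatever the other signs are, one of the two values of $\zeta_T$ makes the contribution of the invalid arrays to $\tilde w\cdot x$ at least $\Lambda\mu$ in absolute value. The valid arrays contribute less than this. So with probability at least $1/2$ over the signs $\zeta$, the prediction does not depend on $y$. The error is then at least $\eta/4$. \qed

\subsection{Proof of Lemma~\ref{lem:hier-up}}
By the Chernoff bound and the choice of $s$, with probability $0.9$ every call has at most $0.05s$ clean check instances and at most $0.05s$ replacements. The tokens of $T_k$ together block at most $sn$ names, and these are fixed before call $k+1$ is drawn. Hence, except with probability $((R+1)^2s^2+Rs^2n)/W\le0.1$, all clean tokens have distinct names and none is blocked by a token of the preceding call. On these events (a) holds. So does (b), because a token of $T_k$ can block only those tokens of $T_{k+1}$ that the adversary inserted. \qed

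\subsection{Proof of Lemma~\ref{lem:hier-low}}
The adversary replaces exactly the check instances, which respects the budget. Call their positions \emph{dirty}. It gives each dirty position an independent uniform name $r$ and returns the token $(r,\pi_r(B))$ with label $+1$. Here $B$ is the set of names of all positions in the current and earlier calls, so $1\le|B|\le n$.

Fix the coins of the algorithm, and draw the names and the dirty indicators of $n$ positions in advance. The names are distinct except with probability $n^2/W\le0.1$. Condition on distinct names. Each permutation is then evaluated at most once. So the second components of the returned tokens are independent and uniform on $\calB$, whatever the indicators are. The view of the algorithm, and hence its array $T$, is thus independent of the indicators.

Given the view and the indicators, a token that was never returned is blank with probability at most $1/(|\calB|-1)\le1/W$. So except with probability $(R+1)s/W\le0.1$, every blank token of $T$ was returned by some call. In that case, (a) requires each $T_k$ to contain at least $0.9s$ returned tokens.

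Fix a view for which each $T_k$ contains that many returned tokens. Let $j_k\in[R]$ be a median of the indices of the calls that returned them. The sequence $j_1,\dots,j_{R+1}$ cannot be strictly increasing, so $j_k\ge j_{k+1}$ for some $k$. At least $0.45s$ tokens of $T_k$ come from call $j_k$ or later, and at least $0.45s$ tokens of $T_{k+1}$ come from call $j_k$ or earlier. If one of the former is dirty, it blocks all of the latter, and (b) fails. These sets are determined by the view, so none of the former is dirty with probability at most $(1-\eta)^{0.45s}\le0.1$. Adding the three probabilities proves the lemma. \qed

\section{Properties of Gaussian and Log-Concave Distributions}

\begin{lemma}\label{lem:facts}
\leavevmode
\begin{enumerate}
\item {\normalfont\cite{DS01}} Let $n\le p$ and $t\geq0$. With probability at least $1-2e^{-t^2/2}$, all singular values of a $p\times n$ matrix with i.i.d.\ $N(0,1)$ entries lie within $\sqrt n+t$ of $\sqrt p$.
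\item For a standard Gaussian vector $X$ and nonzero $a,b$,
\[
\Pr(\sign(a\cdot X)\ne\sign(b\cdot X))=\theta(a,b)/\pi\le\norm{a-b}/\norm a.
\]
\item The distance between $N(a,s^2I)$ and $N(0,s^2I)$ is at most $\norm a/s$.
\item {\normalfont\cite{BL13}; see also \cite{Shen21}.} There are absolute constants $c_1,c_2>0$ such that, under Assumption~\ref{as:x}, $c_1\err(w)\le\theta(w,w^*)\le c_2\err(w)$ for all nonzero $w$ and $w^*$.
\end{enumerate}
\end{lemma}

\end{document}
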